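# A Short Convergence Proof for a Newton-Type Algorithm for Adaptive Pisarenko Harmonic Retrieval and a Correction to Its Start-Up Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pisarenko's harmonic retrieval method estimates the frequencies of sinusoids in white noise from a minimum eigenvector of the autocorrelation matrix. Mathew, Dasgupta, and Reddy gave an adaptive algorithm for this eigenvector and stated a local convergence theorem for ergodic and rich data. In this paper, under the same two assumptions, we replace their estimates by one matrix limit and one telescoping sum. This yields their theorem from the start-up statement that they use, and also gives convergence from every initial vector outside a proper subspace. The start-up statement does not follow from the two assumptions, however, and an example shows that without it the theorem is false as printed. We give the exact condition under which its conclusion holds. For each data record satisfying the assumptions, this condition is met for all but finitely many diagonal loadings of the initial covariance estimate.

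## I. INTRODUCTION

The frequencies of sinusoids observed in white noise can be recovered from the eigenstructure of an autocorrelation matrix, as Pisarenko [1] showed. Suppose that $x(n)$ contains $P$ real sinusoids and white noise of variance $\sigma^2>0$. For $N\ge 2P+1$, let its $N\times N$ asymptotic autocorrelation matrix $\mathbf R_x$ have eigenvalues

$$\gamma_1\ge\dots\ge\gamma_{2P}>\gamma_{2P+1}=\dots=\gamma_N=\sigma^2 \tag{1}$$

and orthonormal eigenvectors $\mathbf q_1,\dots,\mathbf q_N$. The method needs a nonzero vector in the desired subspace $\mathcal N=\operatorname{span}\{\mathbf q_{2P+1},\dots,\mathbf q_N\}$.

Thompson [2] sought such a vector adaptively by a gradient method, and Reddy *et al.* [3] by an approximate Newton method. Mathew *et al.* [4] improved the latter and analyzed its local convergence. They bound a perturbation matrix entry by entry, derive a nonlinear recursion for an error ratio, show that the ratio stays below one, and compare it with a linear recursion. The shortest earlier argument we know is the analysis of the noisy power method by Hardt and Price [5]. It too bounds a quotient and uses an induction to control the denominator. Global results for recursions with convergent coefficients belong to the Poincaré–Perron theory [6], [7]. In particular, for $N=2P+1$, convergence outside a hyperplane follows from a theorem of Friedland [8].

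In this paper, we give a proof that needs no recursion for the ratio, no induction, and no explicit perturbation bound. We follow a family of indefinite quadratic forms along one rescaled trajectory. Every form is eventually increasing, and all of them have the same eventual sign. Both the local and the global result follow at once. The inequality used is the classical one of Lyapunov and Stein [9], and its indefinite version is familiar in the study of dichotomies and dominant subspaces [10], [11]. The simplification comes from using the whole family together.

The analysis also shows that the theorem of [4] needs a correction. Its proof relies on an unproved statement about the first iterations. Both that statement and the theorem can fail under the assumptions of [4], so the unqualified theorem cannot be proved. We obtain its conclusion in every case in which that conclusion is true.

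Section II recalls the algorithm and Section III states the convergence theorem. Section IV shows how the exceptional case can be avoided, and Section V shows that it can occur. Section VI contains closing remarks.

## II. NEWTON-TYPE ALGORITHM

Write $\mathbf x(k)=[x(k),\dots,x(k-N+1)]^T$, and let $\|\cdot\|$ be the Euclidean norm. Starting from $\mathbf a(0)\ne\mathbf 0$ and a symmetric positive definite $\mathbf R(1)$, the algorithm of [4] is

$$\mathbf a(k)=l(k)\,\mathbf R^{-1}(k)\,\mathbf a(k-1),\qquad k\ge1 \tag{2}$$

$$k\mathbf R(k)=(k-1)\mathbf R(k-1)+\mathbf x(k)\mathbf x^T(k),\qquad k\ge 2 \tag{3}$$

where, with $\mathbf a=\mathbf a(k-1)$,

$$l(k)=\frac{5\|\mathbf a\|^2}{\|\mathbf a\|^4/(\mathbf a^T\mathbf R(k)\mathbf a)+4\,\mathbf a^T\mathbf R^{-1}(k)\mathbf a}. \tag{4}$$

Since $l(k)>0$, this gain has no effect on the direction of $\mathbf a(k)$.

## III. CONVERGENCE ANALYSIS OF THE ALGORITHM

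We keep the two assumptions of [4].

1. *Ergodicity*: The covariance estimates satisfy
$$\lim_{k\to\infty}\mathbf R^{-1}(k)=\mathbf R_x^{-1}. \tag{5}$$

2. *Richness*: For some $\alpha_1,\alpha_2>0$ and all $k$,
$$\alpha_1\mathbf I\le\mathbf R^{-1}(k)\le\alpha_2\mathbf I. \tag{6}$$

From (6), we use only that each $\mathbf R(k)$ is positive definite.

Put $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_N]$ and $\Gamma=\operatorname{diag}[\gamma_1,\dots,\gamma_N]$. Fix a number $\rho$ with $\sigma^2<\rho<\gamma_{2P}$, and use it in place of the gain:

$$\mathbf z(0)=\mathbf Q^T\mathbf a(0),\qquad \mathbf z(k)=\mathbf A(k)\mathbf z(k-1),\qquad \mathbf A(k)=\rho\,\mathbf Q^T\mathbf R^{-1}(k)\mathbf Q. \tag{7}$$

Let $\mathbf w(k)$ consist of the first $2P$ entries of $\mathbf z(k)$, and $\mathbf y(k)$ of the rest. As $\mathbf z(k)$ is a positive multiple of $\mathbf Q^T\mathbf a(k)$, the error measure of [4] is

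$$f(k)=\frac{\|\mathbf w(k)\|_\infty}{\|\mathbf y(k)\|_\infty}\in[0,\infty]. \tag{8}$$

For $c>0$, set $\mathbf J_c=\operatorname{diag}[-c\mathbf I_{2P},\mathbf I_{N-2P}]$ and

$$V_c(k)=\mathbf z^T(k)\mathbf J_c\mathbf z(k)=\|\mathbf y(k)\|^2-c\|\mathbf w(k)\|^2. \tag{9}$$

**Lemma:** Assume (5) and (6). For each $c>0$, there are $\eta(c)>0$ and an index $K(c)$, independent of $\mathbf a(0)$, such that

$$V_c(k+1)-V_c(k)\ge\eta(c)\,\|\mathbf z(k)\|^2\qquad\forall k\ge K(c). \tag{10}$$

The conclusion of the theorem in [4] is

$$\exists\,\epsilon>0:\quad f(0)<\epsilon\ \Longrightarrow\ \lim_{k\to\infty}f(k)=0. \tag{11}$$

It is derived there with the help of the start-up statement [4, eq. (23)]

$$\forall m\ \ \exists\,\epsilon>0:\quad f(0)<\epsilon\ \Longrightarrow\ f(m)<1. \tag{12}$$

To describe all trajectories, we introduce

$$\mathcal E=\Big\{\mathbf a(0)\in\mathbb R^N:\ \sum_{k\ge0}\|\mathbf z(k)\|^2<\infty\Big\}, \tag{13}$$

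which is a subspace because (7) is linear. The lemma and the next theorem are proved in the appendix.

**Theorem:** Assume (5) and (6), and let $\mathbf a(0)\neq\mathbf 0$.

1. If $\mathbf a(0)\notin\mathcal E$, then $f(k)\to0$. If $\mathbf a(0)\in\mathcal E$, then $f(k)\to\infty$.
2. There is an index $k_0$, independent of $\mathbf a(0)$, such that $f(k)\to0$ whenever $f(m)<1$ for some $m\ge k_0$. In particular, (12) implies (11).
3. The dimension of $\mathcal E$ is at most $2P$, and (11) holds if and only if $\mathcal E\cap\mathcal N=\{\mathbf 0\}$.

Part 2 is the theorem of [4], with its reliance on (12) made explicit. Parts 1 and 3 do not use (12).

## IV. AVOIDANCE OF THE UNDESIRED SUBSPACE

The instability of the undesired eigenvectors is discussed in [4] for the ideal case $\mathbf R(k)=\mathbf R_x$. The theorem gives a rigorous counterpart for the actual recursion. Under (5) and (6), the initial vectors that fail lie in a proper subspace. Hence, for a given record, an initial vector drawn from any probability density converges to $\mathcal N$ in direction with probability one.

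Statement (11) asks for something different, namely that *every* initial vector close to $\mathcal N$ should succeed. This can be secured without (12) by an arbitrarily small change of $\mathbf R(1)$.

**Proposition:** Fix a data record and an initial matrix $\mathbf R(1)$ for which the estimates (3) satisfy (5) and (6). If the algorithm is initialized with $\mathbf R(1)+\delta\mathbf I$, then (11) holds for all but finitely many $\delta\ge0$.

The exceptional values may depend on the record and on $\mathbf R(1)$, and $\epsilon$ may depend on $\delta$ as well. The proof, given at the end of the appendix, is not needed for the theorem. It uses the known link between dichotomies and Fredholm operators [12]. For a simple dominant eigenvalue, the dependence of the exceptional subspace on a parameter is studied in [13].

## V. A NUMERICAL COUNTEREXAMPLE

We now show that (11) and (12) can fail even though (2)–(6) hold. Take $N=3$, $P=1$, and

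$$x(0)=3,\qquad x(1)=1,\qquad x(2)=-1,\qquad x(n)=\cos(\pi n/2)+v(n)\quad(n\ge3). \tag{14}$$

Here $v(n)=0$ for odd $n$, and the $v(n)$ for even $n$ are independent equiprobable signs. By the strong law of large numbers, almost every realization of $v$ has the time-averaged autocorrelation of white noise of variance $1/2$, and has zero time-averaged correlation with the sinusoid. Fix such a realization. The resulting $\mathbf R_x$ and our choice of initial matrix are

$$\mathbf R_x=\begin{bmatrix}1&0&-\frac12\\0&1&0\\-\frac12&0&1\end{bmatrix},\qquad \mathbf R(1)=\begin{bmatrix}3&1&-1\\1&1&-2\\-1&-2&5\end{bmatrix}. \tag{15}$$

The eigenvalues of $\mathbf R_x$ are $3/2$, $1$, and $1/2$. We have $\mathbf q_2=[0,1,0]^T$, and $\mathcal N$ is spanned by $[1,0,1]^T$. The leading principal minors of $\mathbf R(1)$ are $3$, $2$, and $1$. Thus the matrices $\mathbf R(k)$ are positive definite and converge to the positive definite matrix $\mathbf R_x$, which gives (5) and (6).

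Since $\mathbf x(2)=[-1,1,3]^T$ and $\mathbf x(3)=[0,-1,1]^T$, recursion (3) yields

$$2\mathbf R(2)=\begin{bmatrix}4&0&-4\\0&2&1\\-4&1&14\end{bmatrix},\qquad 3\mathbf R(3)=\begin{bmatrix}4&0&-4\\0&3&0\\-4&0&15\end{bmatrix}. \tag{16}$$

Start from $\mathbf a(0)=[1,0,1]^T$, so that $f(0)=0$. The identities

$$\mathbf R(1)[0,2,1]^T=\mathbf a(0),\qquad 2\mathbf R(2)\mathbf q_2=[0,2,1]^T$$

show that $\mathbf a(2)$ is a multiple of $\mathbf q_2$, which is an eigenvector of $\mathbf R(3)$. For $k\ge4$, the vector $\mathbf x(k)$ is either a multiple of $\mathbf q_2$ or orthogonal to it, because $x(n)=0$ for odd $n\ge3$. Therefore $\mathbf q_2$ is an eigenvector of every later $\mathbf R(k)$, and $f(k)=\infty$ for all $k\ge2$. No $\epsilon$ satisfies (11), and (12) fails at $m=2$.

## VI. CONCLUDING REMARKS

Under ergodicity and richness, the convergence analysis of the algorithm of [4] reduces to summing (10). The estimate converges in direction to the desired subspace unless it starts in a subspace $\mathcal E$ of dimension at most $2P$.

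The local convergence claimed in [4] holds exactly when $\mathcal E$ meets the desired subspace only at the origin. This can fail, since the first covariance estimates may turn a perfect initial vector into an undesired eigenvector. For a fixed record satisfying the assumptions, it fails for at most finitely many diagonal loadings. Our example is specially constructed, and we do not claim that failure has positive probability under Gaussian noise.

## APPENDIX

The first two proofs make up the whole convergence argument.

*Proof of the Lemma:* The left side of (10) is the quadratic form in $\mathbf z(k)$ with matrix $\mathbf A^T(k+1)\mathbf J_c\mathbf A(k+1)-\mathbf J_c$. By (5), this matrix converges to the diagonal matrix with entries

$$c\,(1-\rho^2/\gamma_i^2)\quad(i\le2P),\qquad\qquad \rho^2/\sigma^4-1\quad(i>2P).$$

All are positive by the choice of $\rho$. Take $\eta(c)$ to be half the smallest. ∎

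*Proof of the Theorem:*

1) If $\mathbf a(0)\notin\mathcal E$, summing (10) gives $V_c(k)\to+\infty$. Thus $c\|\mathbf w(k)\|^2<\|\mathbf y(k)\|^2$ for all large $k$. Since $c$ can be arbitrarily large, $f(k)\to0$.

If $\mathbf a(0)\in\mathcal E$, then $V_c(k)\to0$. By (10), it is nondecreasing from $K(c)$ on, so

$$V_c(k)\le0\qquad\forall k\ge K(c). \tag{17}$$

Since $c$ can be arbitrarily small, $f(k)\to\infty$.

2) Take $c=1/(2P)$ and $k_0=K(c)$. If $m\ge k_0$ and $f(m)<1$, then $\|\mathbf w(m)\|^2<2P\|\mathbf y(m)\|^2$, which violates (17). Hence $\mathbf a(0)\notin\mathcal E$, and $f(k)\to0$.

3) By part 2, the linear map $\mathbf a(0)\mapsto\mathbf w(k_0)$ is injective on $\mathcal E$, so $\dim\mathcal E\le2P$. A nonzero vector of $\mathcal E\cap\mathcal N$ has $f(0)=0$ and $f(k)\to\infty$, contrary to (11). If there is no such vector, $\|\mathbf w(0)\|_\infty$ is a norm on $\mathcal E$. Then $\|\mathbf w(0)\|_\infty\ge\epsilon\|\mathbf y(0)\|_\infty$ on $\mathcal E$ for some $\epsilon>0$, and (11) follows from part 1. ∎

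*Proof of the Proposition:* Loading replaces $\mathbf R(k)$ by $\mathbf R(k)+(\delta/k)\mathbf I$. This preserves (5) and (6), so the theorem applies for each $\delta\ge0$. Put $t_k=\delta/(\rho k)$ and $\mathbf M(k)=\rho^{-1}\mathbf Q^T\mathbf R(k)\mathbf Q$, with $\mathbf R(k)$ unloaded, so that $\mathbf M(k)\to\Gamma/\rho$. Define

$$(T_\delta\mathbf z)(k)=[\mathbf M(k)+t_k\mathbf I]\,\mathbf z(k)-\mathbf z(k-1),\qquad k\ge1. \tag{18}$$

We regard $T_\delta$ as an operator from the square-summable sequences $\{\mathbf z(k)\}_{k\ge0}$ with $\mathbf w(0)=\mathbf 0$ to the square-summable sequences indexed by $k\ge1$. The loaded recursion (7) says that the right side of (18) vanishes. By part 3 of the theorem, (11) therefore holds exactly when $T_\delta$ is injective.

We first treat large $\delta$. With $\mathbf J=\mathbf J_1$, we have the identity

$$(1+t)^2\mathbf J-(\mathbf M+t\mathbf I)\mathbf J(\mathbf M+t\mathbf I)=[\mathbf J-\mathbf M\mathbf J\mathbf M]+t\,[2\mathbf J-\mathbf M\mathbf J-\mathbf J\mathbf M].$$

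Both brackets are positive definite at $\mathbf M=\Gamma/\rho$. Hence there is an index $m\ge1$, independent of $\delta$, such that every loaded trajectory satisfies

$$(1+t_k)^2V_1(k)\ge V_1(k-1)\qquad\forall k>m. \tag{19}$$

Moreover, $\mathbf z(m)$ is a positive multiple of

$$[\mathbf I+\mathbf M(m)/t_m]^{-1}\cdots[\mathbf I+\mathbf M(1)/t_1]^{-1}\,\mathbf z(0),$$

and this matrix product tends to $\mathbf I$ as $\delta\to\infty$. So there is a $\delta_0$ such that, for $\delta\ge\delta_0$, every nonzero $\mathbf z(0)$ with $\mathbf w(0)=\mathbf 0$ gives $V_1(m)>0$. By (19), $V_1(k)$ stays positive, and (17) shows that the trajectory is not square-summable. Thus $T_\delta$ is injective for $\delta\ge\delta_0$.

For the remaining values, we use the Riesz theory of compact operators [14, Ch. 4]: if $B$ is a compact operator on a Banach space, then $I+sB$ is invertible whenever it is injective, and it fails to be injective for only finitely many scalars $s$ in any bounded set.

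Write $T_\delta=T+C+\delta D$, where

$$(T\mathbf z)(k)=\rho^{-1}\Gamma\mathbf z(k)-\mathbf z(k-1)$$

and $C$ and $D$ multiply $\mathbf z(k)$ by $\mathbf M(k)-\Gamma/\rho$ and by $1/(\rho k)$, respectively. These multipliers tend to zero, so $C$ and $D$ are compact.

Let $S$ be the right shift on $\ell^2$. For $i\le2P$, the operator $T$ acts on $(z_i(1),z_i(2),\dots)$ as $(\gamma_i/\rho)I-S$. For $i>2P$, it acts on $(z_i(0),z_i(1),\dots)$ as $(\sigma^2/\rho)S^*-I$. Each of these is invertible by a Neumann series, and hence so is $T$.

The injective operator $T_{\delta_0}=T[I+T^{-1}(C+\delta_0D)]$ is therefore invertible. Consequently,

$$T_\delta=T_{\delta_0}\big[I+(\delta-\delta_0)T_{\delta_0}^{-1}D\big]$$

is injective for all but finitely many $\delta\in[0,\delta_0]$. ∎

## REFERENCES

[1] V. F. Pisarenko, "The retrieval of harmonics from a covariance function," *Geophys. J. Royal Astron. Soc.*, vol. 33, pp. 347–366, 1973.

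[2] P. A. Thompson, "An adaptive spectral analysis technique for unbiased frequency estimation in the presence of white noise," in *Proc. 13th Asilomar Conf. Circuits, Syst., Comput.*, 1979, pp. 529–533.

[3] V. U. Reddy, B. Egardt, and T. Kailath, "Least squares type algorithm for adaptive implementation of Pisarenko's harmonic retrieval method," *IEEE Trans. Acoust. Speech Signal Processing*, vol. ASSP-30, pp. 399–405, 1982.

[4] G. Mathew, S. Dasgupta, and V. U. Reddy, "Improved Newton-type algorithm for adaptive implementation of Pisarenko's harmonic retrieval method and its convergence analysis," *IEEE Trans. Signal Processing*, vol. 42, pp. 434–437, 1994.

[5] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *Advances in Neural Information Processing Systems 27*, 2014; arXiv:1311.2495.

[6] C. V. Coffman, "Asymptotic behavior of solutions of ordinary difference equations," *Trans. Amer. Math. Soc.*, vol. 110, pp. 22–51, 1964.

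[7] A. Máté and P. Nevai, "A generalization of Poincaré's theorem for recurrence equations," *J. Approx. Theory*, vol. 63, pp. 92–97, 1990.

[8] S. Friedland, "Convergence of products of matrices in projective spaces," *Linear Algebra Appl.*, vol. 413, pp. 247–263, 2006.

[9] P. Stein, "Some general theorems on iterants," *J. Res. Nat. Bur. Standards*, vol. 48, pp. 82–83, 1952.

[10] W. A. Coppel, *Dichotomies in Stability Theory* (Lecture Notes in Mathematics, vol. 629). Berlin: Springer, 1978.

[11] G. O. Berger, F. Forni, and R. M. Jungers, "Path-complete $p$-dominant switching linear systems," arXiv:1808.09757, 2018.

[12] K. J. Palmer, "Exponential dichotomies and transversal homoclinic points," *J. Differential Equations*, vol. 55, pp. 225–256, 1984.

[13] J. Borcea, S. Friedland, and B. Shapiro, "Parametric Poincaré–Perron theorem with applications," arXiv:0909.1216, 2009.

[14] W. Rudin, *Functional Analysis*, 2nd ed. New York: McGraw-Hill, 1991.
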